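\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Removing the Larger Dimension from Accelerated\\ Stochastic and Coordinate Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized linear models with $m$ samples and $n$ features are usually fitted by sampling the data, the coordinates, or both. With acceleration, these methods take time $\tO(mn+\sqrt{mn\min\{m,n\}\kappa})$ at condition number $\kappa$. We show that the larger dimension can be removed from the second term. For arbitrary smooth convex losses and separable strongly convex regularizers, our algorithm converges geometrically and takes time $\tO(mn+\min\{m,n\}^{3/2}\sqrt\kappa)$. To our knowledge, such a global bound was available only for nearly quadratic problems. The same method solves the lasso and sparse logistic regression to accuracy $\epsilon$ in time $\tO(mn+\min\{m,n\}^{3/2}/\sqrt\epsilon)$, and zero-sum games in time $\tO(mn+\min\{m,n\}^{3/2}/\epsilon)$. It updates the gradient lazily and damps the iterates with a small sample of the data. The energy lost to damping pays for the updates, so an average sample is visited only polylogarithmically many times.
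\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^n}\ \frac1m\sum_{i=1}^m\phi_i\big((Ax)_i\big)+\sum_{j=1}^n g_j(x_j),
\end{equation}
where $A\in\R^{m\times n}$ holds the data, the losses $\phi_i$ are convex and $L$-smooth, and the regularizers $g_j$ are closed and convex. Examples are the lasso, the elastic net, logistic regression and smoothed support vector machines. When the $g_j$ are $\gamma$-strongly convex, the condition number is $\kappa=L\|A\|_F^2/(m\gamma)$.

Stochastic gradient methods make an iteration cheap by reading one row of $A$, and coordinate methods by reading one column. Wang and Banerjee~\cite{wb} proposed to combine the two for problems that are large in both directions. They also wanted variance reduction without repeated stops for a full gradient. Behind both aims is the question of how much of the total cost has to grow with the size of the data.

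Write $N=\max\{m,n\}$ and $d=\min\{m,n\}$. The better of the two accelerated families takes time $\tO(Nd+d\sqrt{N\kappa})$, which amounts to $1+\sqrt{\kappa/N}$ passes over the data. For least squares, the $N$ under the root can be replaced by $d$~\cite{akk}, because one fixed sample of $\tO(d)$ rows approximates the Hessian everywhere. For other losses this argument fails: the rows that carry the curvature change as the iterate moves.

We prove that the replacement is possible for every smooth convex loss, and for the standard problems in $\ell_1$ geometry. The table gives the running times of Theorem~\ref{thm:main}, up to logarithmic factors. In its last two rows $|A_{ij}|\le1$, and $\kappa_1=LR_1^2/\epsilon$, where $R_1$ bounds the $\ell_1$ norm of a solution.
\begin{center}
\begin{tabular}{lll}
\hline
Problem & Earlier sampling methods & This paper\\ \hline
Strongly convex \eqref{eq:erm} & $Nd+d\sqrt{N\kappa}$ \ \cite{kat,llx,ssz} & $Nd+d^{3/2}\sqrt\kappa$\\
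Lasso, sparse logistic regression & $Nd+n\sqrt{m\kappa_1}$ \ \cite{kat} & $Nd+d^{3/2}\sqrt{\kappa_1}$\\
Zero-sum games & $Nd+N\sqrt d/\epsilon$ \ \cite{cjst} & $Nd+d^{3/2}/\epsilon$\\ \hline
\end{tabular}
\end{center}
Up to logarithms, the larger dimension now costs no more than reading the input. In particular, \eqref{eq:erm} is solved in nearly linear time for $\kappa\le N^2/d$, where the earlier bound required $\kappa\le N$.

The bounds count arithmetic operations on a dense, explicitly given matrix. We do not prove that the second term is optimal, and we have not tried to keep constants or logarithms small.

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:rate} proves the bounds, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
\subsection{Sampling the Data or the Coordinates}
Variance reduction~\cite{svrg} gives stochastic gradient descent a geometric rate. Its accelerated forms solve \eqref{eq:erm} in time $\tO(mn+n\sqrt{m\kappa})$~\cite{kat,ssz}. Randomized coordinate descent~\cite{nes} with acceleration takes time $\tO(mn+m\sqrt{n\kappa})$~\cite{aqry,llx}. Methods that sample both, as in~\cite{wb}, have since been accelerated~\cite{shen} and extended to inclusions~\cite{nnt}. We know of none whose worst-case bound on dense data is below both of these times. The oracle lower bound $\Omega(m+\sqrt{m\kappa})$ of~\cite{ws} concerns black-box components in high dimension, and does not apply here.

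For games, sampling gives time $\tO(N/\epsilon^2)$~\cite{gk}, and variance reduction gives the bound in the table~\cite{cjst}. For unbalanced games, \cite{cjjs} finds the strategy of the smaller player in time $\tO(Nd+N(d/\epsilon)^{2/3}+d/\epsilon^2)$.

\subsection{Sampling and Sketching the Curvature}
The closest result is that of Agarwal et al.~\cite{akk}, which follows~\cite{abh}. It gives our bound for least squares. It extends to losses whose second derivative is bounded above and below, at a cost polynomial in the ratio of the two bounds. We claim no improvement for quadratics. Newton-type methods for logistic regression need a number of linear solves that is polynomial in the distance to the solution~\cite{ball}. Some losses admit a fixed small sparsifier~\cite{jlls}, but the logistic loss does not~\cite{mssw}.

Interior point methods have no polynomial dependence on the condition number~\cite{lsz}, and solve tall linear programs in time $\tO(Nd+d^{5/2})$~\cite{vdb21}. They remain preferable at very high accuracy. As an example of the new range, take a game with $N=d^{4/3}$ and $\epsilon=d^{-5/6}$. The first-order bounds above are at least $d^{8/3}$, the interior point bound is $d^{5/2}$, and ours is $\tO(d^{7/3})$, the size of the input.

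We borrow several ideas. Detecting changed inner products with sketches over dyadic time windows comes from~\cite{vdb20} and is also used in~\cite{cjjs}. Hessian-driven damping goes back to~\cite{aabr}. That a small sample misses few rows underlies~\cite{clark,clm}, and our cohorts are a variant of the logarithmic method~\cite{bs}. The accelerated step is that of~\cite{lan}, and Section~\ref{sec:smooth} is a form of iterative refinement~\cite{akps}. What is new is the use of sampled damping, at all time scales at once, to bound the work of the data structure.

\section{Lazy Gradient Descent with Sampled Damping}\label{sec:alg}
From now on $N$ and $d$ are the number of terms and the dimension in
\begin{equation}\label{eq:work}
\min_{y\in\R^d}\ F(y)=f(y)+g(y),\qquad f(y)=\sum_{j=1}^N\psi_j(\ip{a_j}{y}).
\end{equation}
The minimizer is denoted by $u$. When $m\ge n$, the terms will come from the samples of \eqref{eq:erm}. When $n>m$ we pass to the dual, and they will come from the coordinates.

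We use exact real arithmetic. Unit cost is charged for $\exp$, $\log$, roots of cubics, and uniform or Gaussian draws. The same holds for the value, derivative or proximal map of a given univariate function or its conjugate. The notation $\tO$ hides powers of logarithms of the dimensions, the condition number in the bound, the ratio of initial to final error, and the inverse failure probability. In case (S) below it also hides $\log(2+\mu/\epsilon)$. ``With high probability'' means with any prescribed probability less than one.

\begin{asm}\label{a:geo}
The norm $\|\cdot\|$, the divergence $V$ and the function $g$ are of one of two kinds.
\begin{itemize}
\item[(E)] The norm is Euclidean, $V(y,z)=\frac12\|y-z\|^2$, and $g$ is closed and $\mu$-strongly convex. In time $\tO(d)$ we can evaluate $g$ and minimize $\ip v\cdot+g+\eta V(\cdot,z)$ for any $\eta\ge0$.
\item[(S)] The norm is $\ell_1$, $V$ is the relative entropy, and $g(y)=\ip cy+\mu\sum_iy_i\log y_i$ on the simplex.
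\end{itemize}
One may append a coordinate $\lambda$ of kind (E). The squared norms, divergences and regularizers are then added.
\end{asm}

\begin{asm}\label{a:stable}
Each $\psi_j$ is twice continuously differentiable and has a radius function $r_j(s)>0$, computable at unit cost. Its weight is $w_j(s)=\psi_j''(s)r_j(s)^2$. For all $s$ we have $w_j(s)\ge w_{\min}>0$ and $\|a_j\|_*\le\Lambda r_j(s)$. Moreover,
\[
|s'-s|\le r_j(s)\quad\Longrightarrow\quad \psi_j''(s')/\psi_j''(s)\in[\tfrac14,4],\qquad w_j(s')/w_j(s)\in[\tfrac12,2].
\]
\end{asm}

\begin{asm}\label{a:scale}
We are given $y_0$ and $\Delta$ such that $F(y_0)-F(u)\le\Delta$ and, for all $y$,
\[
\sum_jw_j(\ip{a_j}y)\le\Delta+F(y)-F(u).
\]
\end{asm}

Assumptions~\ref{a:stable} and~\ref{a:scale} are not restrictions on \eqref{eq:erm}. Sections~\ref{sec:smooth} and~\ref{sec:max} construct surrogates that satisfy them.

Let $B=\psi_j(s')-\psi_j(s)-\psi_j'(s)(s'-s)$, $e=(s'-s)/r_j(s)$ and $w=w_j(s)$. For $|e|\le1$, Assumption~\ref{a:stable} gives $we^2/8\le B\le2we^2$. Convexity then gives $B\ge w|e|/8$ for $|e|\ge1$. Hence
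\begin{equation}\label{eq:breg}
B\le2we^2\quad\text{if }|e|\le1,\qquad w|e|\le8B+w\quad\text{for all }e.
\end{equation}

We need a second starting point $z_0$ and a number $R$ with
\begin{equation}\label{eq:R}
\|y_0-u\|\le R,\qquad V(u,z_0)\le R^2,\qquad R^2=\tO(\Delta/\mu).
\end{equation}
Put $\eta=\Delta/\mu$. Optimality of $u$ gives $\frac12\|y_0-u\|^2\le V(y_0,u)\le\eta$. On Euclidean coordinates take $z_0=y_0$. On the simplex take $z_0=(1-\eta')y_0+\eta'\mathbf 1/d$ with $\eta'=\min\{1,\eta\}$. The function $h(z)=\sum_i(\sqrt{u_i}-\sqrt{z_i})^2$ is convex, at most $2$, and at most $V(z,u)$, so $h(z_0)\le3\eta$. The standard inequality $s\log s-s+1\le(2+\log_+s)(\sqrt s-1)^2$ gives $V(u,z_0)\le3\eta(2+\log(d/\eta'))$. This proves \eqref{eq:R}.

\subsection{Lazy Gradients}
The algorithm makes $T$ steps, where $T$ is a power of two. Step $t$ produces $y_t$. To \emph{refresh} term $j$ at time $t$ is to give it a new \emph{record}
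\[
t_j=t,\qquad s_j=\ip{a_j}{y_t},\qquad r_j=r_j(s_j),\qquad w_j=w_j(s_j),\qquad b_j=a_j/r_j .
\]
Step $t$ replaces $f$ by the affine minorant given by the current records,
\[
f_t(y)=\sum_j\big[\psi_j(s_j)+\psi_j'(s_j)(\ip{a_j}y-s_j)\big].
\]

A \emph{dyadic interval} is a set of steps $I=(I^-,I^+]\subseteq(0,T]$ whose length is a power of two dividing $I^-$. There are $\ell=1+\log_2T$ possible lengths. Each dyadic interval $Q$ has a \emph{cohort} $C_Q$ of terms. A term joins a cohort at time $t<T$ if it has just been refreshed or its previous interval has just ended. It joins the longest $Q$ with
\begin{equation}\label{eq:age}
Q^-=t,\qquad |Q|\le t-t_j+1 .
\end{equation}
It is \emph{live} in $C_Q$ up to and including the step at which it is next refreshed. Thus at every step each term is live in exactly one cohort. Within a cohort, $s_j,r_j,w_j,b_j$ always refer to the record with which $j$ joined.

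A \emph{window} of $Q$ is a dyadic interval $I\subseteq Q$. When a window ends, we draw a fresh uniform $\theta\in[0,1]$ and mark for refreshing every live $j\in C_Q$ with
\begin{equation}\label{eq:test}
q_{I,j}:=\ip{b_j}{y_{I^+}-y_{I^-}}^2/\delta^2>\theta .
\end{equation}

\subsection{Sampled Damping}
A stale gradient feeds energy into an accelerated method, and the resulting oscillations cause more refreshes. We remove this energy by damping.

Let $w(Q)=\sum_{j\in C_Q}w_j$. When a nonempty cohort is formed, we draw a multiset $S_Q$ of $k$ independent members with probabilities $w_j/w(Q)$. A \emph{spring} is a pair $(Q,I)$ with $I$ a window of $Q$. It is active at the steps $t\in I$, so at most $\ell^2$ springs are active at once. With $\|v\|_H^2=v^{\top}Hv$, define
\begin{equation}\label{eq:U}
H_{Q,t}=\frac{\Gamma w(Q)}k\sum_{j\in S_Q\text{ live at step }t}b_jb_j^{\top},\qquad
U_t(y)=\frac12\sum_{(Q,I):\,t\in I}\|y-y_{I^-}\|_{H_{Q,t}}^2 .
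\end{equation}
Step $t$ is an accelerated step on $f_t+U_t+g$. A spring starts with no energy. When its window ends it is discarded, together with its energy
\[
D_{Q,I}=\tfrac12\|y_{I^+}-y_{I^-}\|^2_{H_{Q,I^+}} .
\]

\subsection{Variance Reduction}
Step $t$ needs $\nabla U_t$ at an extrapolated point $\bar y_t$. Let $t_0$ be the largest multiple of $k$ less than $t$. For an active spring put $s=\max\{I^-,t_0\}$ and split its gradient as
\begin{equation}\label{eq:split}
H_{Q,t}(y_s-y_{I^-})+H_{Q,t}(\bar y_t-y_s).
\end{equation}
We maintain the first part exactly. For the second we pick $j\in S_Q$ uniformly and use $\Gamma w(Q)\ip{b_j}{\bar y_t-y_s}b_j$ if $j$ is live, and zero otherwise. The sum over the active springs is $\nabla U_t(\bar y_t)+\xi_t$, where $\xi_t$ has conditional mean zero.

\begin{algorithm}[t]
\caption{Lazy Gradient Descent with Sampled Damping}\label{alg}
\begin{algorithmic}[1]
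\STATE Refresh all terms at $y_0$, form the first cohort and draw its sample.
\FOR{$t=1$ to $T$}
\STATE $\bar y_t=(1-\tau)y_{t-1}+\tau z_{t-1}$ and $v_t=\nabla f_t+\nabla U_t(\bar y_t)+\xi_t$.
\STATE $z_t=\argmin_z\ \Theta_t(z):=\tau\ip{v_t}z+\tau g(z)+\beta V(z,z_{t-1})$.
\STATE $y_t=(1-\tau)y_{t-1}+\tau z_t$.
\STATE Run the test \eqref{eq:test} for every $(Q,I)$ with $I^+=t$, then refresh the marked terms.
\STATE If $t<T$, form the cohorts that start at $t$ and draw their samples.
\ENDFOR
\STATE Return $\frac1T\sum_{t=1}^Ty_{t-1}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. Its parameters are
\[
\Gamma=5000\ell^2,\qquad\delta=10^{-11}\ell^{-4},\qquad\tau=200/T,\qquad\beta=\Delta/R^2 .
\]
For a large absolute constant $C$, let $k$ be the least power of two with $k\ge Cd\ell\log(2d\ell)$. Let $T$ be the least power of two with $T\ge C\ell^4(1+\sqrt k\Lambda R)$. Then $T=\tO(1+\sqrt d\Lambda R)$. In the analysis we also use $\rho=3\ell\delta$, $W=202\Delta$ and $M=\ell^2\Gamma W\Lambda^2$. For large $C$,
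\begin{equation}\label{eq:par}
\tau\le1,\qquad20\tau\Lambda R\le\delta,\qquad M\tau^2\le\frac{\beta}{128\ell^2k},\qquad\ell\rho\Gamma\le10^{-6}.
\end{equation}

\section{The Rate of Convergence}\label{sec:rate}
Write $\Delta_t=F(y_t)-F(u)$ and $V_t=V(u,z_t)$. Optimality of $z_t$ gives
\begin{equation}\label{eq:three}
\Theta_t(z_t)+\beta V_t\le\Theta_t(u).
\end{equation}
We analyze a \emph{stopped run}, which the algorithm does not need to recognize. If $\|z_t-u\|>10R$, replace $z_t$ by the point of the segment $[u,z_t]$ at distance $10R$ from $u$, set $V_t=50R^2$, complete the step, and stop. Inequality \eqref{eq:three} survives this change, because $\Theta_t$ is convex and $V(u,z)\ge\frac12\|u-z\|^2$. Stop also after any step with $\Delta_t>100\Delta$. We call these two events \emph{failures}.

Let $T'\le T$ be the last step. No cohort is formed at time $T'$, and we set $U_{T'+1}=0$. All $y_t,z_t,\bar y_t$ of the stopped run lie within $10R$ of $u$. Put
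\[
E_t(y)=f_t(y)+U_t(y)+g(y)-F(u).
\]

\begin{lem}\label{l:basic}
The stopped run has the following properties.
\begin{itemize}
\item[(i)] A record joins at most $2\ell$ cohorts.
\item[(ii)] Let $j$ be live in $C_Q$ at step $t$, let $I\ni t$ be a window of $Q$, and let $y\in\{y_t,\bar y_t\}$. Then $|\ip{b_j}{y-y_{t_j}}|$, $|\ip{b_j}{y_{I^-}-y_{t_j}}|$ and $|\ip{b_j}{y-y_{I^-}}|$ are at most $\rho$.
\item[(iii)] The records used at any step have total weight at most $W$, and $U_t$ is $M$-smooth.
\item[(iv)] $E_{t+1}(y_t)\ge\Delta_t/2-4\rho^2\Delta$ for $0\le t\le T'$.
\end{itemize}
\end{lem}
\begin{proof}
(i) When a record completes an interval of length $2^i$, the bound in \eqref{eq:age} is at least $2^{i+1}$. So the lengths never decrease. Of two consecutive intervals of length $2^i$, one ends at a multiple of $2^{i+1}$. So each length occurs at most twice.

(ii) The range $(t_j,t-1]$ is a union of at most $2\ell$ completed cohort intervals and at most $\ell-1$ completed windows of $Q$. Term $j$ was not marked on any of them, so $\ip{b_j}{\cdot}$ changed by at most $\delta$ on each. The last move, from $y_{t-1}$ to $y$, contributes at most $20\tau\Lambda R\le\delta$. This gives the first bound. The other two follow in the same way with fewer intervals.

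(iii) By (ii), the records held after time $t$ satisfy $|\ip{a_j}{y_t}-s_j|\le\rho r_j$. By Assumptions~\ref{a:stable} and~\ref{a:scale}, their total weight is at most $2(\Delta+\Delta_t)$. This is at most $W$ for $t<T'$. Hence $w(Q)\le W$, and each spring is $\Gamma W\Lambda^2$-smooth.

(iv) The same weight bound and \eqref{eq:breg} give $f(y_t)-f_{t+1}(y_t)\le4\rho^2(\Delta+\Delta_t)$. Also $U_{t+1}\ge0$.
\end{proof}

The next lemma is the energy balance on which the analysis rests. Let $D_t$ be the sum of $D_{Q,I}$ over the springs ending at $t$. Let $X_t$ be the total old weight of the terms refreshed at $t$. Let $\bar U_t=U_t(\bar y_t)+\ip{\nabla U_t(\bar y_t)}{u-\bar y_t}$ and $B_t=f(u)-f_t(u)\ge0$.

\begin{lem}\label{l:step}
For $1\le t\le T'$,
\begin{align*}
E_{t+1}(y_t)+\beta V_t+D_t\le{}&(1-\tau)E_t(y_{t-1})+\beta V_{t-1}+2\rho^2X_t+\tau(\bar U_t-B_t)\\
&+\tau\ip{\xi_t}{u-z_{t-1}}+\frac{\tau^2}\beta\|\xi_t\|_*^2-\frac\beta8\|z_t-z_{t-1}\|^2 .
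\end{align*}
\end{lem}
\begin{proof}
Let $h$ be the linearization of $f_t+U_t-F(u)$ at $\bar y_t$. Since $y_t-\bar y_t=\tau(z_t-z_{t-1})$, smoothness and convexity give
\[
E_t(y_t)\le(1-\tau)E_t(y_{t-1})+\tau(h+g)(z_t)+\tfrac12M\tau^2\|z_t-z_{t-1}\|^2 .
\]
We have $(h+g)(u)=\bar U_t-B_t$, so \eqref{eq:three} gives
\[
\tau(h+g)(z_t)\le\tau(\bar U_t-B_t)+\tau\ip{\xi_t}{u-z_t}+\beta(V_{t-1}-V_t)-\tfrac\beta2\|z_t-z_{t-1}\|^2 .
\]
Use $\tau\ip{\xi_t}{z_{t-1}-z_t}\le\frac{\tau^2}\beta\|\xi_t\|_*^2+\frac\beta4\|z_t-z_{t-1}\|^2$ and $M\tau^2\le\beta/4$.

It remains to pass from $E_t(y_t)$ to $E_{t+1}(y_t)$. By \eqref{eq:breg} and Lemma~\ref{l:basic}(ii), $f_{t+1}(y_t)\le f_t(y_t)+2\rho^2X_t$. New springs vanish at $y_t$, and $H_{Q,t}$ decreases with $t$. Hence $U_{t+1}(y_t)\le U_t(y_t)-D_t$.
\end{proof}

\subsection{Terms with Stable Curvature}
Sums over $t$ now run from $1$ to $T'$, and sums over $Q$ run over the nonempty cohorts formed. Put $D=\sum_tD_t$ and $X=\sum_tX_t$. We show that $D$ pays for the refreshes and the noise, and that the $B_t$ pay for the $\bar U_t$.

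The trajectory depends on the samples $S_Q$. We therefore need a property of a sample that holds for all trajectories at once.

\begin{lem}\label{l:vc}
Let $\pi$ be a distribution on finitely many vectors $b_j\in\R^d$, and let $S$ consist of $k$ independent draws. There is a random variable $Z=Z(S)\ge0$ with $\E Z\le1/(16\ell)$ such that, for every positive semidefinite $\Sigma$,
\[
\sum_j\pi_j\min\{1,b_j^{\top}\Sigma b_j\}\le\frac4k\sum_{j\in S}\min\{1,b_j^{\top}\Sigma b_j\}+Z .
\]
\end{lem}
\begin{proof}
Let $\hat\pi$ be the empirical distribution and $J_v=\{j:\ip{b_j}v>1\}$. These sets have VC dimension at most $d+1$. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{bbl}, with Sauer's lemma, states that
\[
\Pr\big[\exists v:\ \pi(J_v)-\hat\pi(J_v)>\sqrt{s\,\pi(J_v)}\big]\le4(2k+1)^{d+1}e^{-ks/4}\qquad(s>0).
\]
Outside this event, $\pi(J_v)\le2\hat\pi(J_v)+s$ for all $v$. So $Z=4\sup_v(\pi(J_v)-2\hat\pi(J_v))$ has mean $O(d\log k/k)$. This is at most $1/(16\ell)$ for large $C$.

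Now take $v=\zeta/\sqrt\theta$, with $\zeta\sim\mathcal N(0,\Sigma)$ and $\theta$ uniform on $[0,1]$. With $q=b_j^{\top}\Sigma b_j$ and a standard normal $\zeta_0$, we have $\Pr[j\in J_v]=\frac12\E\min\{1,q\zeta_0^2\}$. Since $\E\min\{1,\zeta_0^2\}>\frac12$, this lies between $\frac14\min\{1,q\}$ and $\frac12\min\{1,q\}$. Average the inequality $\pi(J_v)\le2\hat\pi(J_v)+Z/4$ over $v$.
\end{proof}

\begin{lem}\label{l:refresh}
$\displaystyle\E X\le\frac{64}{\Gamma\delta^2}\,\E D+\frac W2$.
\end{lem}
\begin{proof}
Fix a cohort, and condition on the history up to and including the draw of $S_Q$. For $j\in C_Q$ define three quantities.
\begin{itemize}
\item $\chi_j$ indicates that $j$ is refreshed while live in $C_Q$.
\item $q_j$ is the sum of $q_{I,j}$ over all windows of $Q$ completed by time $T'$.
\item $q_j'$ is the part of this sum from windows at whose last step $j$ is live.
\end{itemize}
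Each threshold $\theta$ is drawn after $q_{I,j}$ is determined. Hence $\E\chi_j\le\E q_j'$. If $\chi_j=0$ then $q_j=q_j'$, so $\min\{1,q_j\}\le\chi_j+q_j'$ and
\begin{equation}\label{eq:q1}
\E\min\{1,q_j\}\le2\,\E q_j'.
\end{equation}
Next, list the windows in the order tested. Call a window early if the running sum of the $q_{I,j}$, including its own, is at most $1$. The probability of a mark in an early window is at most $\E\min\{1,q_j\}$. A mark in any other window implies $q_j>1$. Thus
\begin{equation}\label{eq:q2}
\E\chi_j\le2\,\E\min\{1,q_j\}.
\end{equation}

We have $q_j=b_j^{\top}\Sigma b_j$, where $\Sigma=\delta^{-2}\sum_I(y_{I^+}-y_{I^-})(y_{I^+}-y_{I^-})^{\top}$ is common to the cohort. Apply \eqref{eq:q2}, then Lemma~\ref{l:vc} with $\pi_j=w_j/w(Q)$, then \eqref{eq:q1}. Summing over the cohorts gives
\[
\E X\le\E\sum_Q\frac{16w(Q)}k\sum_{j\in S_Q}q_j'+\frac1{8\ell}\E\sum_Qw(Q)
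=\frac{32}{\Gamma\delta^2}\E D+\frac1{8\ell}\E\sum_Qw(Q).
\]
A refresh at most doubles a weight, so all records together weigh at most $W+2X$. By Lemma~\ref{l:basic}(i), $\sum_Qw(Q)\le2\ell(W+2X)$. Since $X\le TW$ is bounded, we may rearrange.
\end{proof}

\begin{lem}\label{l:comp}
$\tau\,\E\sum_t(\bar U_t-B_t)\le\Delta/4$.
\end{lem}
\begin{proof}
For a record put $e_j=\ip{b_j}{u-y_{t_j}}$. By Lemma~\ref{l:basic}(ii), the linearization of $\frac12\ip{b_j}{y-y_{I^-}}^2$ at $\bar y_t$ has value at most $\rho(|e_j|+1)$ at $u$. A cohort has at most $\ell$ active springs and lasts at most $|Q|$ steps. So
\[
\sum_t\bar U_t\le\ell\rho\Gamma\sum_Q|Q|\,\frac{w(Q)}k\sum_{j\in S_Q}(|e_j|+1).
\]
The $e_j$ are fixed before $S_Q$ is drawn. Hence the right side has the same mean as
\[
\ell\rho\Gamma\sum_Q|Q|\sum_{j\in C_Q}w_j(|e_j|+1).
\]
Consider a record that joins its last cohort at time $t<T'$. It is used in the $t-t_j+1$ steps $t_j+1,\dots,t+1$. By \eqref{eq:age}, its intervals have total length at most $2(t-t_j+1)$. At any step $t$, \eqref{eq:breg} gives $\sum_jw_j(|e_j|+1)\le8B_t+2W$. Therefore
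\[
\E\sum_t\bar U_t\le\ell\rho\Gamma\,\E\sum_t(16B_t+4W).
\]
The claim follows from $\ell\rho\Gamma\le10^{-6}$, $\tau T=200$ and $W=202\Delta$.
\end{proof}

\begin{lem}\label{l:noise}
$\displaystyle\frac{\tau^2}\beta\E\sum_t\|\xi_t\|_*^2\le\frac14\E D+\frac\beta8\E\sum_t\|z_t-z_{t-1}\|^2$.
\end{lem}
\begin{proof}
In the dual norm, the estimate of the second part of \eqref{eq:split} has second moment at most $\Gamma W\Lambda^2\|\bar y_t-y_s\|^2_{H_{Q,t}}$. There are at most $\ell^2$ active springs, and centering costs a factor of at most $4$. Conditionally on the past,
\[
\E\|\xi_t\|_*^2\le4M\sum_{(Q,I):\,t\in I}\|\bar y_t-y_s\|^2_{H_{Q,t}} .
\]
Write
\[
\bar y_t-y_s=\sum_{I'}(y_{I'^+}-y_{I'^-})+(y_t-y_{t-1})-\tau(z_t-z_{t-1}),
\]
where $I'$ runs over the maximal dyadic intervals in $(s,t-1]$. There are at most $2\ell$ summands.

The time $s$ is the start of a window of $Q$ that contains $t$ and has length at most $k$. So each $I'$ is a window of $Q$, shorter than $k$, whose right dyadic sibling contains $t$. A given pair $(Q,I')$ therefore occurs at fewer than $k$ steps, and in at most $\ell$ springs per step. Its increment has squared $H_{Q,t}$-seminorm at most $2D_{Q,I'}$, because $H_{Q,t}$ decreases. Also $\|y_t-y_{t-1}\|^2_{H_{Q,t}}=2D_{Q,(t-1,t]}$. By the Cauchy--Schwarz inequality,
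\[
\sum_t\sum_{(Q,I):\,t\in I}\|\bar y_t-y_s\|^2_{H_{Q,t}}\le8\ell^2kD+2\ell M\tau^2\sum_t\|z_t-z_{t-1}\|^2 .
\]
Multiply by $4M\tau^2/\beta$ and use \eqref{eq:par}.
\end{proof}

We must also run the tests \eqref{eq:test} without reading the whole cohort.

\begin{lem}\label{l:cost}
Algorithm~\ref{alg} has a randomized implementation with the following property. Outside an event of probability $1/10$, it executes all unmodified steps of the stopped run correctly, at a cost bounded by a random variable of mean $\tO\big(d(N+T+\E X/w_{\min})\big)$.
\end{lem}
\begin{proof}
Place the members of each cohort at the leaves of a balanced binary tree. Give each member an independent vector $\zeta_j\sim\mathcal N(0,I_{k'}/k')$, with $k'=O(\log(NT))$. A node stores the matrix $\sum\zeta_jb_j^{\top}$, summed over the live members below it. Building the tree costs $\tO(d)$ per member, and so does a deletion.

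For a query vector $v$, the \emph{mass} of a node is $\sum\ip{b_j}v^2$ over the same members. Multiplying the stored matrix by $v$ and taking the squared norm gives the mass times a $\chi^2_{k'}/k'$ variable. The run with exact tests is independent of the $\zeta_j$, and it has $O(NT\ell)$ pairs of a node and a test. So with probability $9/10$, all these estimates are between $1/2$ and $3/2$ times the mass.

To run a test, start at the root and expand each node whose estimate exceeds $\theta\delta^2/2$. Check \eqref{eq:test} exactly at the leaves reached. On the good event this returns exactly the marked terms, so by induction the implementation follows the exact run.

An expanded node has mass above $\theta\delta^2/3$. Averaged over $\theta$, the number of such nodes at one depth is at most $3\sum_{j\text{ live}}\min\{1,q_{I,j}\}$. This is three times the expected number of marks. A refresh accounts for at most $\ell$ marks, there are at most $X/w_{\min}$ refreshes after time $0$, and there are at most $2T\ell$ tests. Together with Lemma~\ref{l:basic}(i), this bounds all the work on trees.

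Drawing a sample costs $\tO(k)=\tO(d)$ beyond reading the cohort, and there are fewer than $2T$ cohorts. The first part of \eqref{eq:split} is nonzero only if $I^-<t_0$. We compute it for all such springs once every $k$ steps, at cost $O(\ell^2kd)$. A refresh updates these vectors and $\nabla f_t$ in time $\tO(d)$. The rest of a step costs $\tO(d)$.
\end{proof}

\begin{thm}\label{thm:core}
Under Assumptions~\ref{a:geo}--\ref{a:scale}, an $\epsilon$-minimizer of \eqref{eq:work} can be found with high probability in time
\[
\tO\Big(d\,\frac{\Delta}{w_{\min}}+d^{3/2}\Lambda\sqrt{\Delta/\mu}\Big).
\]
\end{thm}
\begin{proof}
Sum Lemma~\ref{l:step} over $t\le T'$ and take expectations. The terms $\ip{\xi_t}{u-z_{t-1}}$ are bounded martingale differences and drop out. Initially $E_1(y_0)+\beta V_0\le2\Delta$. Lemma~\ref{l:refresh} gives
\[
2\rho^2\E X\le\frac{1152\ell^2}\Gamma\E D+\rho^2W\le\frac14\E D+\rho^2W .
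\]
With Lemmas~\ref{l:comp}, \ref{l:noise} and~\ref{l:basic}(iv), we obtain
\begin{equation}\label{eq:energy}
\E\Big[\frac{\Delta_{T'}}2+\beta V_{T'}+\frac\tau2\sum_t\Delta_{t-1}+\frac D2\Big]
\le2\Delta+\frac\Delta4+\rho^2W+804\rho^2\Delta\le3\Delta .
\end{equation}
All terms in the bracket are nonnegative. A failure makes the bracket at least $50\Delta$. So does a complete run whose output has error above $\Delta/2$, by convexity and $\tau T=200$. Hence, with probability at least $0.94$, the run is complete and unmodified, and its output has error at most $\Delta/2$.

By \eqref{eq:energy} and Lemma~\ref{l:refresh}, $\E X=\tO(\Delta)$. Assumption~\ref{a:scale} at $y=u$ gives $N\le\Delta/w_{\min}$. So the mean in Lemma~\ref{l:cost} is within the stated bound. Abort a run that exceeds ten times this bound. A run then succeeds with probability at least $0.74$. We repeat it and keep the output with the smallest value of $F$.

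Finally, replace $(\Delta,r_j,w_j)$ by $(\Delta/2,r_j/\sqrt2,w_j/2)$ and restart from the output. The assumptions still hold, and $\Delta/w_{\min}$ and $\Lambda\sqrt\Delta$ are unchanged. After $\lceil\log_2(\Delta/\epsilon)\rceil$ rounds the error is at most $\epsilon$.
\end{proof}

\subsection{Arbitrary Smooth Convex Losses}\label{sec:smooth}
We now remove every condition on the losses except convexity and smoothness. Around the current point, a loss is replaced by logarithmically many ramps, and each ramp is smoothed by a logarithmic barrier.

\begin{thm}\label{thm:smooth}
Let $F(y)=\sum_{j=1}^N\phi_j(\ip{a_j}y)+g(y)$, where $\phi_j$ is convex and $L_j$-smooth and $g$ satisfies Assumption~\ref{a:geo}. Put $K=\sum_jL_j\|a_j\|_*^2/\mu$. From any point with a known error bound, an $\epsilon$-minimizer can be found with high probability in time $\tO(Nd+d^{3/2}\sqrt K)$.
\end{thm}
\begin{proof}
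Drop zero vectors and rescale so that $\|a_j\|_*=1$. Split each $\phi_j$ into equal parts of smoothness at most $L=\mu K/N$. This at most doubles the number of terms. So we may assume that all terms are $L$-smooth and $NL\le2\mu K$. It suffices to turn a point $y_0$ of error at most $\Delta$ into a point of error at most $13\Delta/16$.

\emph{Ramps.} Let $e_i=2^i\sqrt{\Delta/(8NL)}$ for $0\le i\le J$, where $J=O(\log(2+K))$ is the least index with $e_J\ge\sqrt{\Delta/\mu}$. Fix a term. Put $s=\ip{a_j}{y_0}$ and $B(e)=\phi_j(s+e)-\phi_j(s)-\phi_j'(s)e$. Define
\[
\sigma_0=B'(e_0),\qquad\sigma_i=B'(e_i)-B'(e_{i-1}),\qquad h_\sigma(e)=\max_{0\le\alpha\le\sigma}\Big\{\alpha e-\frac{\alpha^2}{2L}\Big\}.
\]
Then $0\le\sigma_i\le Le_i$ and $h_\sigma'(e)=\min\{\sigma,L\max\{e,0\}\}$. Let $\hat B(e)$ be $\sum_ih_{\sigma_i}(e-e_i)$ plus the mirror-image sum for negative $e$.

Ramp $i$ has slope $0$ up to $e_i$ and slope $\sigma_i$ from $2e_i$ on. Hence $\hat B'(e)\le B'(e)$ for $e\ge0$, and $\hat B'(e)\ge B'(e/4)$ for $2e_0\le e\le4e_J$. For $0\le e\le2e_0$ we have $B'(e/4)\le Le/4$. Integrating, and treating negative $e$ symmetrically, we get
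\begin{equation}\label{eq:ramp}
\hat B\le B,\qquad4B(e/4)\le\hat B(e)+\frac{\Delta}{16N}\quad\text{for }|e|\le4e_J .
\end{equation}

\emph{Barriers.} Drop the ramps with $\sigma=0$. Replace each of the others by
\[
\psi_\sigma(e)=\max_{0<\alpha<\sigma}\{\alpha e-\varphi(\alpha)\},\qquad
\varphi(\alpha)=\frac{\alpha^2}{2L}-\nu\log\frac{4\alpha(\sigma-\alpha)}{\sigma^2}.
\]
The maximizer is a root of a cubic. We have $\varphi''\ge L$ and $|\varphi'''|\le2(\varphi'')^{3/2}/\sqrt\nu$. Since $\psi_\sigma''=1/\varphi''$ and $\psi_\sigma'''=-\varphi'''/(\varphi'')^3$, the function $\sqrt{\nu/\psi_\sigma''}$ is $1$-Lipschitz. So Assumption~\ref{a:stable} holds with
\[
r=\tfrac12\sqrt{\nu/\psi_\sigma''},\qquad w=\nu/4,\qquad\Lambda=2\sqrt{L/\nu}.
\]
Clearly $\psi_\sigma\le h_\sigma$. For a lower bound, move the maximizer in $h_\sigma$ a fraction $\vartheta$ of the way to $\sigma/2$. Concavity gives
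\[
\psi_\sigma(e)\ge h_\sigma(e)-\vartheta(\sigma|e|+\sigma^2/L)+\nu\log\vartheta .
\]
For $|e|\le5e_J$, the choice $\vartheta=\nu/(\nu+6Le_J^2)$ bounds the loss by $\nu+\nu\log(1+6Le_J^2/\nu)$. There are at most $2N(J+1)$ ramps, and $Le_J^2\le(1+8K)\Delta/N$. So we can choose $\nu$ with $\Delta/\nu=\tO(N)$ such that these bounds sum to at most $\Delta/16$.

\emph{The surrogate.} Let $\tilde F$ be the sum of $g$, the linearization of the losses at $y_0$, and all the smoothed ramps. Then $\tilde F\le F$. For $\|y-y_0\|\le4e_J$ and $y'=y_0+\frac14(y-y_0)$, \eqref{eq:ramp} and the convexity of $g$ give
\begin{equation}\label{eq:refine}
4\big(F(y')-F(y_0)\big)\le\tilde F(y)-F(y_0)+\Delta/8 .
\end{equation}
In particular $\tilde F\ge\tilde F(y_0)-5\Delta$ on this ball. By strong convexity, the minimizer of $\tilde F$ over the ball is within $\sqrt{10\Delta/\mu}<4e_J$ of $y_0$. It is therefore the global minimizer.

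The total weight is at most $\Delta$, so Assumption~\ref{a:scale} holds with $5\Delta$. Absorb the linear part into $g$. Theorem~\ref{thm:core} then finds a $(\Delta/8)$-minimizer $y$ of $\tilde F$ in time $\tO(Nd+d^{3/2}\sqrt K)$. It lies in the ball, because $\sqrt{10}+\frac12<4$. Since $\tilde F(y)\le\min F+\Delta/8$, \eqref{eq:refine} gives $F(y')-\min F\le\frac34\Delta+\frac1{16}\Delta$.
\end{proof}

\subsection{Maxima of Affine Functions}\label{sec:max}
The dual of a problem over the $\ell_1$ ball contains a maximum over the features. Let $l_j(y)=\ip{a_j}y+c_j$ and $l=\max_jl_j$. For $x$ in the simplex of $\R^N$ define
\[
P(y)=l(y)+g(y),\qquad P_*(x)=\min_y\Big\{\sum_jx_jl_j(y)+g(y)\Big\}\le\min P .
\]

\begin{thm}\label{thm:max}
Let $N\ge d$ and $\|a_j\|_*\le G$, and let $g$ be of kind (E) or (S). A pair with $P(y)-P_*(x)\le\epsilon$ can be found with high probability in time $\tO(Nd+d^{3/2}G/\sqrt{\mu\epsilon})$.
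\end{thm}
\begin{proof}
The minimizer of $g$ has error at most $G^2/\mu$. Given $y_0$ of error at most $\Delta\le G^2/\mu$, we find a pair with gap at most $\Delta/2$ in time $\tO(Nd+d^{3/2}G/\sqrt{\mu\Delta})$. Iterating proves the theorem.

\emph{The surrogate.} Let $\psi(s)=e^s-1$ for $s\ge0$ and $\psi(s)=-\log(1-s)$ for $s\le0$. Append a coordinate $\lambda$ and set
\[
\Phi(y,\lambda)=g(y)+\frac\mu2\lambda^2+10G\lambda+\frac\nu N\sum_j\psi(s_j),\qquad s_j=\frac{l_j(y)-l(y_0)-10G\lambda}\nu .
\]
With $\chi=11G\sqrt{\Delta/\mu}/\nu$, choose $\nu$ such that $\Delta/\nu=\tO(1)$ and
\begin{equation}\label{eq:nu}
\nu\big(2+\log(2N)+\log(1+\chi)\big)\le\Delta/8 .
\end{equation}
Write $s_\pm=\max\{\pm s,0\}$. Then $\psi''(s)=e^{s_+}/(1+s_-)^2$, the derivative of $\log\psi''$ lies in $[0,2/(1+s_-)]$, and $\log\psi'$ is $1$-Lipschitz. It follows that Assumption~\ref{a:stable} holds with
\[
r=\frac\nu2(1+s_-),\qquad w=\frac\nu{4N}e^{s_+},\qquad\Lambda=\frac{22G}\nu .
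\]

\emph{The initial error.} The values $s_j^0$ at $(y_0,0)$ are nonpositive. Hence
\[
\psi(s_j)-\psi(s_j^0)\ge(e^{s_j}-1)_+-\log(1+|s_j-s_j^0|).
\]
Put $\varrho^2=\mu(\|y-y_0\|^2+\lambda^2)/\Delta$. Then $|s_j-s_j^0|\le\chi\varrho$, so the logarithm is at most $\log(1+\chi)+\varrho$. For the largest $s_j$ use $(e^s-1)/N\ge s-\log N$. Strong convexity gives $P(y)-P(y_0)\ge\frac\mu4\|y-y_0\|^2-2\Delta$. Therefore
\[
\Phi(y,\lambda)-\Phi(y_0,0)\ge P(y)-P(y_0)+\frac\mu2\lambda^2-\frac\Delta8-\nu\varrho
\ge\frac{\Delta\varrho^2}4-\frac{17\Delta}8-\nu\varrho\ge-3\Delta .
\]
So the minimizer $(y^*,\lambda^*)$ of $\Phi$ has $\mu(\lambda^*)^2\le6\Delta$. Let $p_j=\psi'(s_j)/N$, and let $p^*$ be this vector at the minimizer. Stationarity in $\lambda$ gives
\begin{equation}\label{eq:mass}
\big|\,\|p^*\|_1-1\big|=\frac{\mu|\lambda^*|}{10G}\le\frac{\sqrt{6\mu\Delta}}{10G}\le\frac14 .
\end{equation}

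\emph{The total weight.} We have $\psi(s)-\psi(s^*)-\psi'(s^*)(s-s^*)\ge\psi'(s)/e-\psi'(s^*)$. For $s\ge s^*+1$ this follows by integrating $\psi'-\psi'(s^*)$ over $[s-1,s]$. Otherwise the right side is nonpositive. Hence $\nu\|p\|_1\le e(\nu\|p^*\|_1+\Phi-\min\Phi)$. The total weight is at most
\[
\tfrac\nu4(1+\|p\|_1)\le2\nu+\Phi-\min\Phi .
\]
So Assumption~\ref{a:scale} holds with $3\Delta$. Theorem~\ref{thm:core} finds an $\epsilon'$-minimizer $(y,\lambda)$ of $\Phi$ in the required time, as long as $\Delta/\epsilon'$ is polynomial in the parameters.

\emph{The dual point.} Let $p$ be computed at this point and put $x=p/\|p\|_1$. Strong convexity gives $|\log(p_j/p_j^*)|\le11G\sqrt{2\epsilon'/\mu}/\nu$. So a polynomially small $\epsilon'\le\Delta/100$ ensures $\|p-p^*\|_1\le\sqrt{\mu\Delta}/(100G)$. By \eqref{eq:mass}, $\|p\|_1\in[\frac12,2]$ and $\|x-p^*\|_1\le0.3\sqrt{\mu\Delta}/G$.

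We have $\max_js_j\le\log(2N)$ and $-s\psi'(s)\le1$. By \eqref{eq:nu},
\[
l(y)-\sum_jx_jl_j(y)=\nu\Big(\max_js_j-\sum_jx_js_j\Big)\le\nu(\log(2N)+2)\le\Delta/8 .
\]
The function $h=\sum_jp_j^*l_j+g$ is minimized at $y^*$. Linearizing the sum in $\Phi$ at its minimizer shows that $h(y)-h(y^*)\le\epsilon'$. Put $v=\sum_j(x_j-p_j^*)a_j$. By strong convexity of $h$,
\[
\sum_jx_jl_j(y)+g(y)-P_*(x)\le\epsilon'+\|v\|_*\sqrt{\frac{2\epsilon'}\mu}+\frac{\|v\|_*^2}{2\mu}\le2\epsilon'+\frac{\|v\|_*^2}\mu\le\frac\Delta8 .
\]
The last two displays add up to $P(y)-P_*(x)\le\Delta/4$.
\end{proof}

\subsection{Risk Minimization, Lasso and Games}
\begin{thm}\label{thm:main}
Let $A\in\R^{m\times n}$ and $d=\min\{m,n\}$, and let the $\phi_i$ be convex and $L$-smooth. The following tasks can be carried out with high probability.
\begin{itemize}
\item[(a)] If the $g_j$ are $\gamma$-strongly convex, then from any point with a known error bound, \eqref{eq:erm} can be solved to accuracy $\epsilon$ in time $\tO(mn+d^{3/2}\sqrt\kappa)$. Here $\kappa=L\|A\|_F^2/(m\gamma)$, and the dependence on $\epsilon$ is polylogarithmic.
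\item[(b)] If $|A_{ij}|\le1$ and $\lambda\ge0$, then $\frac1m\sum_i\phi_i((Ax)_i)+\lambda\|x\|_1$ can be minimized over $\|x\|_1\le R_1$ to accuracy $\epsilon$ in time $\tO(mn+d^{3/2}R_1\sqrt{L/\epsilon})$.
\item[(c)] If $|A_{ij}|\le1$, then strategies for both players of the zero-sum game $A$, with duality gap at most $\epsilon$, can be found in time $\tO(mn+d^{3/2}/\epsilon)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) If $n\le m$, apply Theorem~\ref{thm:smooth} in case (E), where $K=\kappa$. If $n>m$, apply it to the dual objective $f+h$ on $\R^m$, where
\[
f(y)=\sum_jg_j^*\big(-(A^{\top}y)_j/m\big),\qquad h(y)=\frac1m\sum_i\phi_i^*(y_i).
\]
The $g_j^*$ are $(1/\gamma)$-smooth and $h$ is $\mu$-strongly convex with $\mu=1/(mL)$. So again $K=\kappa$.

Given $y$, put $x_j=(g_j^*)'(-(A^{\top}y)_j/m)$. The duality gap of $(x,y)$ equals
\[
\max_{y'}\big\{\ip{\nabla f(y)}{y-y'}+h(y)-h(y')\big\}.
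\]
Since $f$ is $\kappa\mu$-smooth, moving a fraction $1/(1+\kappa)$ of the way to the maximizer lowers $f+h$ by at least that fraction of the gap. So the gap is at most $1+\kappa$ times the dual error, and dual accuracy $\epsilon/(1+\kappa)$ suffices. With primal and dual exchanged, the same argument turns the given primal point into a dual starting point with a known error bound.

(b) Write $x=R_1(p^+-p^-)$, with $p=(p^+,p^-,p^0)$ in the simplex of $\R^{2n+1}$. Put $\bar A=R_1[A,-A,0]$ and $\bar c=\lambda R_1(1,\dots,1,0)$. It suffices to minimize $\frac1m\sum_i\phi_i((\bar Ap)_i)+\ip{\bar c}p$.

If $n\le m$, add $\mu\sum_jp_j\log p_j$ with $\mu=\epsilon/(2\log(2n+1))$. This changes values by at most $\epsilon/2$. Apply Theorem~\ref{thm:smooth} in case (S), where $K\le LR_1^2/\mu$. Minimizing the objective with the losses linearized at the uniform vector gives a starting point of error at most $2LR_1^2$.

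If $n>m$, apply Theorem~\ref{thm:max} in case (E), with $g=h$ from part (a) and $l_j(y)=-(\bar A^{\top}y)_j/m-\bar c_j$. Then $-P_*(p)$ is the objective above. We may take $G=R_1/\sqrt m$, so that $G^2/\mu=LR_1^2$.

(c) After replacing $A$ by $-A^{\top}$ if necessary, the minimizing player has $d$ strategies. Apply Theorem~\ref{thm:max} in case (S), with $G=1$, $\mu=\epsilon/(2\log(2d))$ and accuracy $\epsilon/2$. The entropy term changes the gap by at most $\epsilon/2$.
\end{proof}

Two further cases follow at once. A $1$-Lipschitz convex loss, such as the hinge, is within $\epsilon/2$ of its $(1/\epsilon)$-smooth Moreau envelope. So part (a) applies to it with $L=1/\epsilon$. Also, Theorem~\ref{thm:smooth} does not require $g$ to be separable. When $m\ge n$, it therefore covers the group lasso and the sparse group lasso considered in~\cite{wb}. If a solution has Euclidean norm at most $R_2$, one adds $\frac\gamma2\|x\|_2^2$ with $\gamma=\epsilon/R_2^2$ and obtains the bound of part (a).

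\section{Conclusions}\label{sec:con}
For composite linear models with arbitrary smooth convex losses, the part of the running time that grows polynomially with the condition number needs to involve only the smaller of the numbers of samples and features. The same holds for the lasso and for zero-sum games. The reason is that damping by a sample, at every time scale, bounds the total number of gradient updates by the initial energy.

Three questions remain open: whether $mn$ can be replaced by the number of nonzero entries, whether block regularizers can be handled when $n>m$, and whether the term $\min\{m,n\}^{3/2}\sqrt\kappa$ can be improved.

\end{document}
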